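# A minimax lower bound for bi-level graphical modeling with application to hub networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In bi-level graphical modeling, each of $K$ subjects supplies $n$ observations from its own $p$-variate Gaussian graphical model, and the group-level precision matrix is the average of the individual ones. When the union of the individual graphs has $q$ edges, Zhang et al. (2019) bound the group-level squared Frobenius error by order $(p+q)\log p/n$. One might expect that a better estimator could divide this bound by $K$. We show that in general none can. For well-conditioned precision matrices, $q\le cn^2$ and $K\ge\{q\log(ep^2/q)/n\}^2$, the minimax squared error is at least of order

$$\frac{p+q}{nK}+\frac{p^{3/7}q^{8/7}}{n^2K}.$$

The second term can dominate by a power of $n$ once $q$ passes $n^{7/4}$, and it disappears if the union graph is known. We also give two upper bounds, obtained by exhaustive search and valid when $K$ exceeds a fixed power of $np$. If an unknown set of at most $n/40$ hubs meets every edge, the displayed rate is attained up to logarithmic factors. For arbitrary graphs with $q\le n^{3/2}$ and $q\log p\le n^2$, the minimax rate is $\{p+q\log(ep^2/q)\}/(nK)$.

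**keywords:** bi-level graphical model; random covariance model; minimax lower bound; hub network; Stein's identity

## 1. INTRODUCTION

A Gaussian graphical model encodes conditional independence among $p$ variables by the zeros of a precision matrix. With $n$ observations, $q$ edges and bounded eigenvalues, the graphical lasso has squared Frobenius error of order $(p+q)\log p/n$ when this quantity is small (Rothman et al., 2008). The bound depends on the number of edges and not on how they are arranged. In particular it allows hubs, which are common in applications (Tan et al., 2014).

Several authors have studied collections of related graphical models. Guo et al. (2011) and Danaher et al. (2014) linked the models through a penalty, and Lee and Liu (2015) estimated their average as a common component. Ren et al. (2019) found optimal tests for an edge when the degrees are small relative to $n$. Zhang, Zheng and Honorio (2021) recovered the union graph from pooled data. Zhao et al. (2024) bounded the risk for a shared component from below by making all populations equal. For $K$ populations with maximum degree $d$ and $n\gtrsim d^2\log p$, Sun and Xia (2024) estimated the average with entrywise error of order $\{\log p/(nK)\}^{1/2}+d\log p/n$. They reduced higher-order errors by iteration and proved minimax bounds for losses that combine the individual errors.

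Zhang et al. (2019) formulated bi-level graphical modeling and proposed the random covariance model for it. Their group-level target is $\Omega_0=K^{-1}\sum_k\Omega_k$, and their only sparsity assumption is that the union graph has $q$ edges. Their Theorem 1 gives a local minimizer with $\|\widehat\Omega_0-\Omega_0\|_F^2=O_P\{(p+q)\log p/n\}$. This is the rate for one subject. We ask how far $K$ subjects can improve it.

Two benchmarks suggest a gain of a factor $K$. If the subjects are identical, their data can be pooled. If they differ but the union graph is known, we show that the rate $(p+q)/(nK)$ is attainable for $q\le cn^2$. When the subjects differ and the graph is also unknown, the answer changes. Our contributions, all for $q\le cn^2$, are as follows.

1. For $K$ at least of order $(q\log p/n)^2$, every estimator incurs an additional squared error of order $p^{3/7}q^{8/7}/(n^2K)$ in the worst case. The cost of not knowing the graph can therefore be polynomial.
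2. For hub networks and $K$ above a fixed power of $np$, we match the lower bound up to logarithms. This places their transition at $q=n^{7/4}$.
3. For arbitrary graphs and the same large $K$, we obtain the full factor $K$, with the exact logarithm, when $q\le n^{3/2}$ and $q\log p\le n^2$.

The new term arises because the hub block of $\Omega_0$ is a sum of many sparse positive semidefinite matrices that are individually undetectable. The closest problem we know is the estimation of a sum of sparse Gaussian means, studied by Collier et al. (2017) for scalars and by Collier and Dalalyan (2019) for vectors. Here the sparsity budget counts rows of the summands, and its interaction with positivity produces the exponents $3/7$ and $8/7$.

Section 2 describes the least favorable model and the estimators. Section 3 states the results, and Section 4 discusses what remains open.

## 2. METHODOLOGY

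### 2.1 The bi-level model

The data are independent $n\times p$ matrices $Y^{(1)},\dots,Y^{(K)}$. The rows of $Y^{(k)}$ are independent $N_p(0,\Omega_k^{-1})$ vectors. The target is $\Omega_0=K^{-1}\sum_k\Omega_k=(\omega^0_{ij})$, and $E_0$ denotes the union of the edge sets of $\Omega_1,\dots,\Omega_K$. We assume $|E_0|\le q$ for a given integer $1\le q\le\binom p2$, and put

$$\ell=q\log(ep^2/q),\qquad L=\log(np).$$

We write $|\cdot|$ for the Euclidean norm or a cardinality, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. A set of index pairs is identified with its 0–1 matrix.

### 2.2 A least favorable random covariance model

This construction is used when $p^{3/7}q^{8/7}\ge n(p+q)$. For a small constant $\kappa>0$, let

$$s=\lceil(q^2/p)^{1/7}\rceil,\qquad p'=p-2s^2,\qquad \eta=\frac{q}{8p's},\qquad \delta^2=\frac{\kappa}{n\sqrt K}.$$

Take disjoint hub sets $U_1$ and $U_2$, each divided into $s$ blocks of $s$ nodes. Call the other $p'$ nodes leaves. All draws below are independent.

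1. Draw a uniform sign matrix $A\in\{-1,1\}^{U_1\times U_2}$, shared by the group.
2. Make each leaf $j$ active with probability $\eta$. For an active leaf, form a set $N_j$ by choosing one node uniformly from each of the $2s$ blocks. These choices are also shared.
3. For each subject $k$ and active leaf $j$, choose $b=b_{jk}$ uniformly in $N_j\cap U_2$. With a uniform random sign, set
$$x_{jk}=\pm\delta\Big(\sqrt s\,e_b+\sum_{a\in N_j\cap U_1}A_{ab}e_a\Big).$$
For an inactive leaf set $x_{jk}=0$.
4. An observation from subject $k$ consists of a standard normal hub vector $z$ and the leaves $y_j=x_{jk}^Tz+(1-|x_{jk}|^2)^{1/2}\varepsilon_j$, with standard normal $\varepsilon_j$.

The quadratic form of $\Omega_k$ is then

$$|z|^2+\sum_j\frac{(y_j-x_{jk}^Tz)^2}{1-|x_{jk}|^2}.\tag{1}$$

Informally, the random signs leave only products of edge weights visible, and $\delta^2$ is the noise level for those products. An active leaf raises $2s$ of its $2s^2$ squared weights, which is the most that can be hidden in their sum. All the leaves nevertheless push $\omega^0_{ab}$ in the direction $A_{ab}$.

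Ren et al. (2015) used hidden weak edges to move one precision entry of a single population. Our testing argument combines Assouad's method with a mixture bound, as in Cai and Zhou (2012).

### 2.3 Unbiased estimation with hubs

Consider one subject and drop the index $k$. Let $y_j$ be column $j$ of $Y$, and let $\Sigma=\Omega^{-1}$. For a node set $I$ and $j\notin I$, define

$$G_I=Y_I^TY_I,\qquad \Xi_I=Y_IG_I^{-1},\qquad \hat\beta_j^I=\Xi_I^Ty_j,\qquad \beta_j^I=\Sigma_{II}^{-1}\Sigma_{Ij}.$$

Vectors and matrices are padded with zeros when their index sets are enlarged.

A *design* consists of a hub set $U$, sets $I_j\supseteq U\cup\{j\}$ for $j\notin U$, and sets $J_b\subseteq U^c$ for $b\in U$. We require $|U|,|I_j|\le n/4$. The design is *valid* if $I_j$ contains all neighbors of $j$ in $E_0$, and $J_b$ contains all neighbors of $b$ outside $U$.

Define $n\times p$ matrix-valued fields as follows, with all other columns zero.

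- For $j\notin U$ and $i\in I_j$, column $j$ of $\xi^{ij}$ is $\Xi_{I_j}e_i$.
- For $a,b\in U$, column $b$ of $\xi^{ab}$ is $\Xi_Ue_a$, and column $j\in J_b$ is $-(\hat\beta_j^U)_a\,\Xi_{I_j}e_b$.

Let $T_{ij}=\operatorname{div}\xi^{ij}$, the divergence with respect to $Y$. For a valid design, the integration by parts of Stein (1981) and Haff (1979) makes $T_{ij}$ unbiased for $\omega_{ij}$. The hubs may have many more than $n$ neighbors.

### 2.4 Graph selection

Put $h=\lceil(q\ell/p)^{1/3}\rceil$. To a graph $E$ with at most $2q$ edges we attach the following design.

- $U$ is the set of nodes of degree greater than $n/16$, and $V$ is the set of nodes in $U$ of degree greater than $4q/h$.
- $I_j$ consists of $U$, $j$ and the neighbors of $j$ in $E$.
- $J_b=U^c$ for $b\in V$. For $b\in U\setminus V$, $J_b$ is the set of neighbors of $b$ outside $U$.

We have $|V|\le h$ and $|U|\le64q/n$, so the size requirements hold for $q\le10^{-4}n^2$ and large $n$.

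Let $\widehat\Omega^E$ be the symmetric matrix, supported on $E$ and the diagonal, whose entries are the averages of $T_{ij}$ over subjects. Each pair is ordered so that $j\notin U$ if possible, and otherwise $j\notin V$ if possible. Our estimator for arbitrary graphs is $\widehat\Omega^{\widehat E}$, where

$$\widehat E\in\arg\min_{|E|\le q}\ \max_{|E'|\le q}\|\widehat\Omega^{E}-\widehat\Omega^{E\cup E'}\|_F.\tag{2}$$

Comparing two models through a larger one that contains both follows an idea of Cai and Low (2004). The estimator for hub networks has further steps and is constructed in the proof of Theorem 2.

## 3. ASYMPTOTIC PROPERTIES

Fix $0<\tau_1<\tau_2<\infty$ and $\epsilon>0$. After rescaling we may assume $\tau_1<1<\tau_2$. We use three conditions, of which the first two are those of Zhang et al. (2019).

- **A1.** The eigenvalues of every $\Omega_k$ lie in $(\tau_1,\tau_2)$.
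- **A2.** $\|\Omega_k-\Omega_0\|<\epsilon$ for every $k$.
- **A3.** Some set of at most $n/40$ nodes meets every edge of $E_0$. This set is unknown.

Let $\mathcal M$ be the class of tuples $(\Omega_1,\dots,\Omega_K)$ that satisfy A1, A2 and $|E_0|\le q$. Let $\mathcal H\subseteq\mathcal M$ be the class of *hub networks*, which also satisfy A3. For a class $\mathcal C$, let $\mathcal R(\mathcal C)$ be the infimum of all $r$ for which some estimator has

$$\inf_{\mathcal C}\ \mathbb P\big(\|\widehat\Omega_0-\Omega_0\|_F^2\le r\big)\ge0.9 .$$

Constants $c,C,C_0,\dots$, including those in $\lesssim$ and $\asymp$, depend only on $\tau_1,\tau_2,\epsilon$. **Throughout, $n$ and $p$ exceed a sufficiently large constant and $q\le10^{-4}n^2$.**

**Theorem 1:** *If $K\ge(\ell/n)^2$, then*

$$\mathcal R(\mathcal H)\gtrsim\frac{p+q}{nK}+\frac{p^{3/7}q^{8/7}}{n^2K},\qquad \mathcal R(\mathcal M)\gtrsim\frac{p+\ell}{nK}+\frac{p^{3/7}q^{8/7}}{n^2K}.$$

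**Theorem 2:** *There is a constant $C_0$ such that, if $K\ge(np)^{C_0}$, then*

$$\mathcal R(\mathcal H)\lesssim L^4\Big(\frac{p+q}{nK}+\frac{p^{3/7}q^{8/7}}{n^2K}\Big).$$

**Theorem 3:** *If $K\ge(np)^{C_0}$ and $q\log p\le n^2$, then*

$$\mathcal R(\mathcal M)\lesssim\frac{p+\ell}{nK}+\frac{p^{1/3}(q\ell)^{2/3}}{n^2K}.$$

*If in addition $q\le n^{3/2}$, then $\mathcal R(\mathcal M)\asymp(p+\ell)/(nK)$.*

**Proposition 1:** *If $E_0$ is known and A1 holds, then for every $K\ge1$ there is an unbiased estimator with $\mathbb E\|\widehat\Omega_0-\Omega_0\|_F^2\lesssim(p+q)/(nK)$.*

All four results are proved in the Appendix. The upper bounds do not use A2.

If $q\le n^{7/4}$, then $p^{3/7}q^{8/7}\le n(p+q)$ for every $p$. Theorem 2 then says that, for large $K$, a hub network can be estimated at the rate of Proposition 1 up to logarithms. If $p=q=n^\alpha$ with $7/4<\alpha<2$, the lower bound of Theorem 1 exceeds that rate by the factor $n^{4\alpha/7-1}$. No estimator can therefore attain $(p+q)\log p/(nK)$ throughout the class of Zhang et al. (2019).

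## 4. DISCUSSION

We have shown that the number of edges and the total sample size $nK$ do not determine the difficulty of group-level estimation. When the subjects differ and the graph is unknown, the number of observations per subject enters separately, through a term of order $1/(n^2K)$. Very little heterogeneity is needed. In the least favorable model, $\|\Omega_k-\Omega_0\|^2\lesssim q/(n\sqrt K)$.

Three questions remain open. First, for arbitrary graphs we have located the exponent at which the pooled rate can fail only within $[3/2,7/4]$. The value $7/4$ is established for hub networks. Second, Theorems 2 and 3 need many more subjects than Theorem 1, and we have not determined the rate for small $K$. Third, the estimators in those two theorems use exhaustive search and take $q,\tau_1,\tau_2$ as known. We do not know whether their rates are attainable in polynomial time.

## APPENDIX

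We begin with four lemmas used in the upper bounds.

**Lemma 1.** *Let $f^k_\alpha$ be centered random variables, with $\alpha$ in a finite set and the families independent over $k\le K$. Suppose that for some $B\ge1$,*

$$\big\|\max_\alpha|f_\alpha^k|\big\|_{L^8}\le B,\qquad v_\alpha\ge\max\Big\{B^{-1},\,K^{-1}\sum_k\operatorname{Var}f_\alpha^k\Big\},\qquad 1\le u_\alpha\le B.$$

*If $K\ge B^8$, then with probability at least $1-K^{-1}-2\sum_\alpha e^{-u_\alpha}$,*

$$\Big|K^{-1}\sum_kf_\alpha^k\Big|\le C(v_\alpha u_\alpha/K)^{1/2}\quad\text{for all }\alpha.$$

*Proof.* Replace $f_\alpha^k$ by zero when $\max_\alpha|f^k_\alpha|>BK^{1/4}$. With probability at least $1-K^{-1}$ nothing changes, and each mean moves by at most $BK^{-7/4}$. Bernstein's inequality bounds the centered truncated average by $C(v_\alpha u_\alpha/K)^{1/2}+CBu_\alpha K^{-3/4}$, except with probability $2e^{-u_\alpha}$. The first term dominates because $K\ge B^8$. $\square$

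To bound the norm of a $d$-dimensional average, we apply Lemma 1 to a $1/2$-net of unit directions. This adds $d\log5$ to $u_\alpha$.

For an array-valued function $f$ of $Y$, write $[f]_r=\|(|f|^2+|\nabla f|^2)^{1/2}\|_{L^r}$, where $|\cdot|$ is the Euclidean norm of all entries.

**Lemma 2.** *Let $|I|\le n/4$ and $j\notin I$.*

*(i) For a random vector $v=v(Y)$, $\ [\Xi_Iv]_2^2\lesssim n^{-1}\sum_i[v_i]_4^2$.*

*(ii) For a fixed matrix $M$, the $L^8$ norm of $|M(\hat\beta_j^I-\beta_j^I)|$ is $\lesssim n^{-1/2}\|M\|_F$. The operator norm of the Jacobian $\nabla\hat\beta_j^I$ has $L^8$ norm $\lesssim n^{-1/2}$.*

*(iii) The matrix with columns $\beta_j^I$, $j\notin I$, has operator norm at most $\tau_2/\tau_1$.*

*(iv) The $L^{n/8}$ norm of $\max_{|I|\le n/4}\|G_I^{-1}\|$ is $\lesssim p^2$.*

*Proof.* For an $n\times d$ standard Gaussian matrix with $d\le n-4$, the norm of the pseudoinverse exceeds $te\sqrt n/(n-d+1)$ with probability at most $t^{-(n-d+1)}$ (Halko et al., 2011, Proposition 10.4). By A1, $n\|G_I^{-1}\|$ therefore has bounded $L^{n/8}$ norm. There are at most $(p+1)^{n/4}$ sets $I$, which gives (iv).

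Let $\Pi^\perp$ be the projection orthogonal to the columns of $Y_I$. Then

$$d\Xi_I=\Pi^\perp(dY_I)G_I^{-1}-\Xi_I(dY_I)^T\Xi_I.$$

It follows that

$$|\Xi_Iv|^2+|\nabla(\Xi_Iv)|^2\lesssim\big(\|G_I^{-1}\|+n\|G_I^{-1}\|^2\big)\big(|v|^2+|\nabla v|^2\big).$$

The Cauchy–Schwarz and Minkowski inequalities give (i).

The same differential gives $\|\nabla\hat\beta_j^I\|\le\|G_I^{-1}\|^{1/2}+2|y_j|\,\|G_I^{-1}\|$. Given $Y_I$, the vector $\hat\beta_j^I$ is Gaussian with mean $\beta_j^I$ and covariance at most $\tau_1^{-1}G_I^{-1}$. These two facts give (ii). Part (iii) follows from A1. $\square$

Every variable to which we apply Lemma 1 is a linear combination of polynomially many statistics, and we normalize its coefficients to unit length. Each statistic is bounded by a fixed polynomial in $n$, $p$, $\|Y\|_F$ and the maximum in (iv). Our variance bounds are at least $n^{-2}$, and our $u_\alpha$ are polynomial in $np$. Thus Lemma 1 always applies when $K\ge(np)^{C_0}$. In each proof, the constants in the $u_\alpha$ are chosen to make the total failure probability less than $0.1$.

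**Lemma 3.** *For a valid design, $\mathbb ET_{ij}=\omega_{ij}$. With $J_j=\emptyset$ for $j\notin U$, all fixed coefficients $A_{ij}$ satisfy*

$$\operatorname{Var}\sum A_{ij}T_{ij}\lesssim n^{-2}\sum(n+|J_j|)A_{ij}^2.$$

*Proof.* Let $\xi$ be a field in the Gaussian Sobolev space. Then $\operatorname{div}\xi-\langle\xi,Y\Omega\rangle$ has mean zero and second moment

$$\mathbb E\langle\xi,\xi\Omega\rangle+\mathbb E\operatorname{tr}\{(\nabla\xi)^2\}\lesssim[\xi]_2^2\tag{3}$$

(Nualart, 2006, Proposition 1.3.1). Our fields belong to this space: replace each $G_I$ by $G_I+t\,\mathrm{Id}$ and let $t\downarrow0$, using Lemma 2(iv) for dominated convergence.

For $j\notin U$, column $j$ of $\Omega$ is supported on $I_j$. Since $\Xi_I^TY_I$ is the identity, $\langle\xi^{ij},Y\Omega\rangle=\omega_{ij}$. For $a,b\in U$,

$$\langle\xi^{ab},Y\Omega\rangle=\omega_{ab}+\sum_{j\notin U}(\hat\beta_j^U)_a\omega_{jb}-\sum_{j\in J_b}(\hat\beta_j^U)_a\omega_{bj}=\omega_{ab}.$$

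This proves unbiasedness.

The field $\sum A_{ij}\xi^{ij}$ has column $\Xi_UA_{\cdot b}$ at $b\in U$. At $j\notin U$ it has column $\Xi_{I_j}v_j$, where

$$(v_j)_i=A_{ij}-\mathbf 1\{i\in U,\ j\in J_i\}\,A_{\cdot i}^T\hat\beta_j^U.$$

Lemma 2(ii) and (iii) give $\sum_{j\in J_b}[A_{\cdot b}^T\hat\beta_j^U]_4^2\lesssim(1+|J_b|/n)|A_{\cdot b}|^2$. Now apply Lemma 2(i) and (3). $\square$

**Lemma 4.** *Let $E\supseteq E_0$ have at most $2q$ edges, and use the design of Section 2.4. Define $T^*_{ab}$ by replacing $I_j$ with the set $I_j^*$ consisting of $U$, $j$ and the neighbors of $j$ in $E_0$. If $A$ is supported on $V\times V$, then*

$$\operatorname{Var}\sum A_{ab}(T_{ab}-T_{ab}^*)\lesssim\|A\|_F^2/n.$$

*Proof.* Both designs are valid. Write $\beta_j=\beta_j^U$ and $\theta_{ji}=(\beta_i^{I_j^*})_U$, with hats for the sample versions. The difference of the two fields vanishes in the hub columns. Its column $j\notin U$ is

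$$(\Xi_{I_j^*}-\Xi_{I_j})A^T\hat\beta_j=\Xi_{I_j}w_j,\qquad w_{ji}=\mathbf 1\{i\in I_j\setminus I_j^*\}\,\hat\beta_j^TA\hat\theta_{ji}.$$

Indeed, both sides lie in the column span of $Y_{I_j}$ and have the same inner products with its columns. By (3) and Lemma 2(i), it suffices to show $\sum_{j,i}[w_{ji}]_4^2\lesssim\|A\|_F^2$.

Given $Y_{I_j^*}$, the vector $\hat\beta_j$ is fixed and $\hat\theta_{ji}$ is Gaussian with mean $\theta_{ji}$. Lemma 2(ii), the product rule and Hölder's inequality therefore give

$$[w_{ji}]_4^2\lesssim(\beta_j^TA\theta_{ji})^2+\frac{|A^T\beta_j|^2}{n}+\frac{|A\theta_{ji}|^2}{n}+\frac{\|A\|_F^2}{n^2}.$$

We sum over the at most $4q\le n^2$ pairs with $i\in I_j\setminus I_j^*$. The last term contributes at most $\|A\|_F^2$. By Lemma 2(iii) and $|I_j|\le n$, the first two contribute $\lesssim\sum_j|A^T\beta_j|^2\lesssim\|A\|_F^2$.

For the third term, iterated regression gives

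$$\beta_i=\theta_{ji}+\sum_{l\in I_j^*\setminus U}(\beta_i^{I_j^*})_l\,\beta_l.$$

By Lemma 2(iii), $\sum_i|A\theta_{ji}|^2\lesssim\sum_{l\in I_j\setminus U}|A\beta_l|^2$. Each $l\notin U$ lies in at most $1+n/16$ of the sets $I_j$. The third term thus contributes $\lesssim\sum_l|A\beta_l|^2\lesssim\|A\|_F^2$. $\square$

### Proof of Theorem 1

*Step 1: the pooled terms.* These follow from the standard packing argument. Make all $\Omega_k$ equal to $\mathrm{Id}+\rho M$, where $M$ is a symmetric 0–1 matrix. The Varshamov–Gilbert bounds (Massart, 2007, Lemmas 4.7 and 4.10) supply three families.

| Matrices $M$ | Log-cardinality | Hamming separation | Choice of $\rho^2$ |
|---|---|---|---|
| Diagonal | $\gtrsim p$ | $\gtrsim p$ | $c/(nK)$ |
| Subgraphs of a fixed $q$-edge graph on at most $n/40$ nodes | $\gtrsim q$ | $\gtrsim q$ | $c/(nK)$ |
| Graphs with at most $q$ edges | $\gtrsim\ell$ | $\gtrsim q$ | $c\ell/(qnK)$ |

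The second is needed only if $q\ge p$ and the third only if $\ell\ge p$, so the cardinalities are large. Since $nK\ge\ell\ge q$, A1 holds for small $c$. The first two families lie in $\mathcal H$ and the third in $\mathcal M$. The Kullback–Leibler divergence from the model with identity precision is $\lesssim nK\rho^2\|M\|_F^2$. Fano's inequality gives the terms $(p+q)/(nK)$ and $(p+\ell)/(nK)$.

*Step 2: the prior is concentrated on $\mathcal H$.* We may now assume $p^{3/7}q^{8/7}\ge n(p+q)$. Then $q^2/p\ge n^{7/4}$ and $p^3q\ge n^7\ge q^{7/2}$. Consequently

$$p\ge q^{5/6},\qquad n^{1/4}\le(q^2/p)^{1/7}\le q^{1/6}\le n^{1/3},\qquad K\ge q^2/n^2\ge n.$$

For large $n$, the parameters of Section 2.2 therefore satisfy

$$2s^2\le\min(n/40,\,p/2),\qquad 2s^4\le q/2,\qquad \eta\le1/4,\qquad K\ge s^2.$$

The number of active leaves is binomial with mean $q/(8s)$, so it is at most $q/(4s)$ with probability at least $0.99$. On that event, (1) has at most $q/2+2s^4\le q$ edges in the union over subjects, and all of them meet the hubs. Moreover $\sum_j|x_{jk}|^2\le q\delta^2\le\kappa$, so $\|\Omega_k-\mathrm{Id}\|^2\lesssim q\delta^2\le\kappa$. For small $\kappa$ the tuple lies in $\mathcal H$.

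*Step 3: the size of the target.* For $a\in U_1$ and $b\in U_2$, (1) gives

$$\omega_{ab}^0=A_{ab}\,\frac{\sqrt s\,\delta^2}{K(1-2s\delta^2)}\,M_{ab},$$

where $M_{ab}$ counts the pairs $(j,k)$ with $j$ active, $a\in N_j$ and $b_{jk}=b$. Each leaf independently contributes a $\mathrm{Bin}(K,1/s)$ count with probability $\eta/s^2$, and zero otherwise. Hence

$$\mathbb EM_{ab}=\frac{qK}{8s^4},\qquad \frac{\operatorname{Var}M_{ab}}{(\mathbb EM_{ab})^2}\le\frac{16s^3}{q}\lesssim q^{-1/2}.$$

By Chebyshev's inequality,

$$\mathbb P(A_{ab}\omega_{ab}^0\ge\mu)\ge0.99,\qquad \mu=\frac{q\delta^2}{16s^{7/2}}.\tag{4}$$

*Step 4: one sign cannot be learned.* Let $P_A$ be the law of the data given $A$, and let $A'$ be $A$ with entry $(a,b)$ flipped. Let $\Lambda_A$ be the likelihood ratio for the hubs and one active leaf, over all subjects, relative to independent standard normals. Write $\mathbb E_0$ for expectation under the latter.

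The law of the hub data does not depend on $A$, and given those data the leaves are independent and identically distributed. The hubs and one leaf have likelihood ratio $1-\eta+\eta\Lambda_A$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_A,P_{A'})\le2p'\eta^2\,\mathbb E_0(\Lambda_A-\Lambda_{A'})^2.\tag{5}$$

For one observation, the likelihood ratios of covariances $\mathrm{Id}+\Delta$ and $\mathrm{Id}+\Delta'$ have inner product $\det(\mathrm{Id}-\Delta\Delta')^{-1/2}$. For leaf coefficients $x$ and $x'$ this equals $(1-x^Tx')^{-1}$. With $n$ observations and random signs it becomes $g(x^Tx')$, where

$$g(w)=\tfrac12\{(1-w)^{-n}+(1+w)^{-n}\}.$$

Here $n|w|\le2ns\delta^2\le2\kappa$, so $0\le g(w)-1\lesssim n^2w^2$ and $|g'(w)|\lesssim n^2|w|$.

Let $\nu_{N,A}$ be the law of $x_{jk}$ given $N_j=N$, and put $\nu_{N,u}=(1-u)\nu_{N,A}+u\nu_{N,A'}$. For independent copies $N,N'$, define

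$$\phi(u,v)=\iint g(x^Tx')\,d\nu_{N,u}(x)\,d\nu_{N',v}(x').$$

Independence over subjects yields

$$\mathbb E_0(\Lambda_A-\Lambda_{A'})^2=\mathbb E_{N,N'}\int_0^1\!\!\int_0^1\partial_u\partial_v\,\phi(u,v)^K\,du\,dv.\tag{6}$$

The integrand vanishes unless $a,b\in N\cap N'$, an event of probability $s^{-4}$. On this event, $t=|N\cap N'|$ is distributed as $2+\mathrm{Bin}(2s-2,1/s)$.

Up to overall sign, the flip moves one atom of mass $1/s$, by changing its coordinate $a$ between $\delta$ and $-\delta$. This changes $x^Tx'$ by $2\delta^2$. At either position of the atom, $|x^Tx'|\le\delta^2(t+s\mathbf 1\{b'=b\})$, where the node $b'$ that defines $x'$ equals $b$ with probability $1/s$. The bound on $g'$ gives

$$|\partial_u\phi|,\ |\partial_v\phi|\lesssim n^2\delta^4t/s,\qquad |\partial_u\partial_v\phi|\lesssim n^2\delta^4/s.$$

Since $Kn^2\delta^4=\kappa^2$ and $\phi\ge1$, we obtain

$$|\partial_u\partial_v\phi^K|\lesssim\kappa^2t^2\phi^K/s.\tag{7}$$

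Let $A_N$ be the $s\times s$ submatrix of $A$ selected by $N$. The second moment matrix of $\nu_{N,A}$ has norm $\delta^2(1+\|A_N\|^2/s)$, and $\|A'_N\|\le\|A_N\|+2$. The second moment matrix of $\nu_{N',v}$ has trace $t\delta^2$ on $N\cap N'$. Thus the mean of $(x^Tx')^2$ is $\lesssim\delta^4t(1+\|A_N\|^2/s)$, and

$$\phi^K\le\exp\{C\kappa^2t(1+\|A_N\|^2/s)\}.$$

A random $s\times s$ sign matrix satisfies $\mathbb Ee^{c\|A_N\|^2}\le e^{Cs}$, by the tail bound in Vershynin (2018, Theorem 4.4.5). As $t\le2s$, Jensen's inequality gives $\mathbb E_A\phi^K\le e^t$ for small $\kappa$. The conditional mean of $t^2e^t$ is bounded. Combining (5)–(7),

$$\mathbb E_A\mathrm{KL}(P_A,P_{A'})\lesssim\frac{p'\eta^2\kappa^2}{s^5}\lesssim\frac{\kappa^2q^2}{ps^7}\le\kappa^2.$$

*Step 5: conclusion.* For small $\kappa$, Pinsker's inequality shows that every estimator has $\mathbb P(A_{ab}\hat\omega_{ab}\le0)\ge0.49$. By (4), its error at $(a,b)$ is at least $\mu$ with probability at least $0.48$. With probability at least $0.3$, this happens for at least a quarter of the $s^4$ pairs. Removing the exceptional event of Step 2, we find a point of $\mathcal H$ at which, with probability greater than $0.1$,

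$$\|\widehat\Omega_0-\Omega_0\|_F^2\ge\frac{s^4\mu^2}{4}\asymp\frac{q^2}{s^3n^2K}\asymp\frac{p^{3/7}q^{8/7}}{n^2K}.$$

Since $\mathcal H\subseteq\mathcal M$, both claims follow. $\square$

### Proof of Theorem 2

Split the rows of every subject into four folds of size $n'=\lfloor n/4\rfloor$, and put $\sigma=1/(n\sqrt K)$. Steps 1–4 construct an estimator from a short piece of side information. Step 5 removes the need for it.

The first part of the side information is a set $U$ that meets all edges, with $1\le|U|\le\min(n/40,q)$. For $j\notin U$, let $N_j\subseteq U$ be the neighbors of $j$ in $E_0$. Then $\sum_j|N_j|\le q$.

*Step 1: reduction to weak edges.* The non-hub block of each precision matrix is diagonal. For one subject, the Schur complement formula gives

$$\Omega_{UU}=\Sigma_{UU}^{-1}+\sum_{j\notin U}x_jx_j^T,\qquad x_j=\omega_{jj}^{1/2}\beta_j^U.$$

The vector $x_j$ is supported on $N_j$, and $\|\sum_jx_jx_j^T\|\le\tau_2$. Within a fold, define

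$$Z_j=\frac{n'-|U|-2}{|y_j-Y_U\hat\beta_j^U|^2}\,\hat\beta_j^U(\hat\beta_j^U)^T-G_U^{-1}.$$

Given $Y_U$, the $Z_j$ are independent and have the form $\chi_j(x_j+\zeta_j)(x_j+\zeta_j)^T-G_U^{-1}$. Here $\zeta_j\sim N(0,G_U^{-1})$, and $\chi_j$ is independent of $\zeta_j$ with mean $1$ and variance $2/(n'-|U|-4)$. The conditional mean of $Z_j$ is thus $x_jx_j^T$.

For symmetric $A$, the form $(x_j+\zeta_j)^TA(x_j+\zeta_j)$ has conditional mean $x_j^TAx_j+\operatorname{tr}(AG_U^{-1})$ and conditional variance $4x_j^TAG_U^{-1}Ax_j+2\operatorname{tr}\{(AG_U^{-1})^2\}$. Therefore, for symmetric $A_j$,

$$\operatorname{Var}\sum_j\langle A_j,Z_j\rangle\lesssim\sum_j\big(n^{-2}\|A_j\|_F^2+n^{-1}|A_jx_j|^2\big).\tag{8}$$

Let $\bar Z_j$ and $\bar\Gamma_j$ be the averages of $Z_j$ and $x_jx_j^T$ over subjects. Put $\lambda=C_1\sigma\sqrt L$ with $C_1$ large. By (8) and Lemma 1, fold 1 satisfies, for all $j$ and $a$,

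$$|\bar Z_{j,aa}-\bar\Gamma_{j,aa}|\le C\sigma\{L(1+n\bar\Gamma_{j,aa})\}^{1/2}\le\bar\Gamma_{j,aa}/2+\lambda/4.$$

Set $S_j=\{a:\bar Z_{j,aa}>\lambda/4\}$. Then $S_j\subseteq N_j$, and $\bar\Gamma_{j,aa}\le\lambda$ for $a\notin S_j$. From now on we condition on fold 1.

Let $\Gamma_j$ be $\bar\Gamma_j/\lambda$ with the rows and columns in $S_j$ set to zero. It is positive semidefinite and supported on $N_j\times N_j$. Its diagonal $\gamma_j$ has entries at most $1$.

Fold 2 gives an unbiased estimator of $\Omega_0-\lambda\sum_j\Gamma_j$. For $j\notin U$ we average $T_{ij}$ with $I_j=U\cup\{j\}$. For $a,b\in U$ we average

$$(n'-|U|-1)(G_U^{-1})_{ab}+\sum_{j:\,S_j\cap\{a,b\}\ne\emptyset}Z_{j,ab}.$$

The remaining entries are zero. By Lemma 3, the inverse Wishart variance formula and (8), the variances per subject are $\lesssim1/n$ and $\lesssim(n+\deg a+\deg b)/n^2$, respectively. Apply Lemma 1 to every entry. The squared errors, summed over the diagonal and any $2q$ pairs, are then at most

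$$CL\sigma^2\{n(p+q)+q|U|\}\lesssim L(p+q)/(nK).\tag{9}$$

It remains to estimate $\sum_j\Gamma_j$. In fold 2 or 3, let $X_j$ be $\bar Z_j/\lambda$ with the rows and columns in $S_j$ set to zero, and let $W_j=X_j-\Gamma_j$. Since $n|U|\lambda\le1$, (8) gives

$$\operatorname{Var}\sum_j\langle A_j,W_j\rangle\le\frac{C}{C_1^2L}\sum_j\|A_j\|_F^2.\tag{10}$$

*Step 2: describing the frequently used hub pairs.* Put $m=\lceil(q^2/p)^{3/7}\rceil\le q$, and write $N^2=N\times N$. The *scale* $s(N)$ is the smallest of $1,2,4,\dots$ that is at least $|N|$.

Given symmetric sets $F_s\subseteq U^2$, call a system $(N_j')$ of subsets of $U$ *admissible* if two conditions hold. First, $\sum_j|N_j'|\le q$. Second, for every $s$, each pair outside $F_s$ lies in $(N_j')^2$ for at most $q/m$ indices $j$ of scale $s$.

Sample each true set $N_j$ independently with probability $\min(1,4mL/q)$. Let $F_s$ be the union of $N_j^2$ over the sampled sets of scale $s$. A pair that occurs more than $q/m$ times at some scale is missed there with probability at most $e^{-4L}$. There are at most $n^3$ combinations of a pair and a scale. By Markov's inequality, the sampled sets have total size at most $8mL$ with probability at least $1/2$.

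Hence some list of sets of total size at most $8mL$ makes the true system admissible. This list is the second part of the side information. It satisfies $|F_s|\le8mLs$. The logarithm of the number of possible values of the whole side information is

$$\lesssim L^2\{\min(n,q)+m\}.\tag{11}$$

*Step 3: grouping the non-hub nodes.* For every $s$, every $a\in U$ and $d=1,2,4,\dots\le|U|$, define

$$B_{s,a}=\{b:(a,b)\in F_s\},\qquad B'_{s,d}=\{a:d\le|B_{s,a}|<2d\}.$$

Then $|B'_{s,d}|\le|F_s|/d$. Let $\mathcal B$ be the collection of all these sets, and write $\gamma_j(B)=\sum_{a\in B}\gamma_{ja}$. By (10) and Lemma 1, for large $C_1$ fold 2 satisfies $|\sum_{a\in B}W_{j,aa}|\le|B|^{1/2}$ for all $j$ and $B\in\mathcal B$. From that fold compute

$$t_j=\max\Big\{1,\ \max_{B\in\mathcal B}\Big(\sum_{a\in B}X_{j,aa}-|B|^{1/2}\Big)\Big\}.$$

We have $t_j\le\max(1,|N_j|)$ and $\gamma_j(B)\le t_j+2|B|^{1/2}$. For $t=1,2,4,\dots$, let $\mathcal J_t=\{j:t\le t_j<2t\}$. There are $O(L)$ nonempty groups, and

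$$|\mathcal J_t|\le p\ \text{ for all }t,\qquad |\mathcal J_t|\le q/t\ \text{ for }t\ge2.\tag{12}$$

For $j\in\mathcal J_t$ and $s=s(N_j)$,

$$\gamma_j^TF_s\gamma_j\le\sum_d\gamma_j(B'_{s,d})\,\max_{a\in B'_{s,d}}\gamma_j(B_{s,a}).$$

Both factors in a summand are at most $s$. If either is at most $4t$, the summand is at most $4ts$. Otherwise each factor is at most four times the square root of the size of its set. The summand is then at most

$$\min\{s^2,\,16(2|F_s|)^{1/2}\}\le\min\{s^2,\,64(mLs)^{1/2}\}\le16s(mL)^{1/3}.$$

There are $O(L)$ summands, so for a constant $C_2$,

$$\gamma_j^TF_{s(N_j)}\gamma_j\le C_2L^2(t+m^{1/3})|N_j|\qquad(j\in\mathcal J_t).\tag{13}$$

*Step 4: estimation within a group.* Condition on folds 1 and 2, and use fold 3. All sums in this step run over $j\in\mathcal J_t$. We claim that, for a constant $C_3$, the noise $(W_j)$ has two properties.

**(a)** For any admissible systems $(N_j)$ and $(N_j')$, put $Q_j=(N_j^2\setminus F_{s(N_j)})\cup((N_j')^2\setminus F_{s(N_j')})$. Then

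$$\Big\|\sum_jQ_j\circ W_j\Big\|_F^2\le C_3L(q^2/m+qn).$$

**(b)** Let $N'\subseteq N\subseteq U$, let $s'$ be a scale, and put $M=(N^2\cap F_{s(N)})\setminus((N')^2\setminus F_{s'})$. If $\Gamma$ is positive semidefinite, is supported on $N^2$ and has diagonal $\gamma\le1$, then

$$\Big|\Big\langle\sum_jW_j,\,M\circ\Gamma\Big\rangle\Big|\le C_3\{|\mathcal J_t|\,|N|\,(1+\gamma^TF_{s(N)}\gamma)\}^{1/2}.$$

To prove (a), note that there are at most $e^{CqL}$ pairs of systems. Each entry belongs to at most $CLq/m$ of the $Q_j$, and $\sum_j|Q_j|\le2qn$. For $r=1,2,4,\dots$, consider the entries whose multiplicity lies in $[r,2r)$. There are at most $2qn/r$ of them. By (10), every unit linear combination of these entries of $\sum_jQ_j\circ W_j$ has variance $\lesssim r/L$. Lemma 1 bounds their squared norm, uniformly over the systems, by

$$C(r/L)(qn/r+qL)\lesssim qn+rq.$$

Summing over $r$ gives (a).

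To prove (b), write $W=\sum_jW_j$. For each $N$ take an $n^{-2}$-net of the unit sphere of $\mathbb R^N$. For $|N|=i$, there are at most $e^{CiL}$ choices of $N$, $M$ and a net point $x$. By (10) and Lemma 1, for all of them,

$$|\langle W,M\circ xx^T\rangle|\lesssim(|\mathcal J_t|\,|N|)^{1/2}\|M\circ xx^T\|_F.$$

Applying Lemma 1 to each entry also gives $\|W\|_F\lesssim n|\mathcal J_t|^{1/2}$. By approximation and homogeneity, every $x\in\mathbb R^N$ satisfies

$$|\langle W,M\circ xx^T\rangle|\lesssim(|\mathcal J_t|\,|N|)^{1/2}\big(\|M\circ xx^T\|_F+|x|^2/n\big).$$

Average this over $x\sim N(0,\Gamma)$. Since $\mathbb E|x|^2\le n$ and $\mathbb E\|M\circ xx^T\|_F^2\le3\gamma^TF_{s(N)}\gamma$, we obtain (b).

We now define the estimator. Choose an admissible system $(N_j')$ and positive semidefinite matrices $\Gamma_j'$, supported on $(N_j')^2$ and with diagonal at most $1$. Require that they satisfy (13), and that the residuals $W_j'=X_j-\Gamma_j'$ satisfy (a) and (b). The true values qualify. The feasible set is compact, so the choice can be made measurably. Whenever it is empty, we take $\Gamma_j'=0$.

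Let $D=\sum_j(\Gamma_j'-\Gamma_j)=\sum_j(W_j-W_j')$. Form $Q_j$ from the true and the chosen systems, and write $D=D_1+D_2$, where

$$D_1=\sum_jQ_j\circ(W_j-W_j'),\qquad D_2=\sum_j\big\{((N_j')^2\setminus Q_j)\circ\Gamma_j'-(N_j^2\setminus Q_j)\circ\Gamma_j\big\}.$$

Property (a) bounds $D_1$. Each mask in $D_2$ has the form in (b), with $N'=N_j\cap N_j'$. Applying (b) to both $(W_j)$ and $(W_j')$, and then using (13) and (12), gives

$$|\langle D,D_2\rangle|\lesssim Lq\{|\mathcal J_t|(t+m^{1/3})\}^{1/2}\lesssim L\big(q^{3/2}+qp^{1/2}m^{1/6}\big).$$

Since $\|D\|_F^2\le\|D_1\|_F^2+2|\langle D,D_2\rangle|$, the choice of $m$ and $q\le n^2$ yield

$$\|D\|_F^2\lesssim L\Psi,\qquad \Psi=n(p+q)+p^{3/7}q^{8/7}.$$

Sum the $\Gamma_j'$ over all $O(L)$ groups, multiply by $\lambda$, and add the estimator of Step 1. Then keep only the diagonal and the $q$ largest off-diagonal pairs in absolute value. The resulting error is at most twice the error before truncation, restricted to the diagonal, the kept pairs and $E_0$. By (9), its square is $\lesssim L^4\sigma^2\Psi$.

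*Step 5: removing the side information.* We select by pairwise tests, in the manner of Birgé (2006). Run the procedure for every possible value $\alpha$ of the side information, obtaining $\widehat\Omega_\alpha$. Let $\alpha^*$ be the correct value.

For each pair $\alpha,\alpha'$, use the design $U=U_\alpha\cup U_{\alpha'}$, $I_j=U\cup\{j\}$, $J_b=U^c$ on fold 4. Averaging the $T_{ij}$ gives a symmetric matrix $\widetilde\Omega_{\alpha\alpha'}=\widetilde\Omega_{\alpha'\alpha}$. If either index is $\alpha^*$, Lemma 3 shows that it is unbiased for $\Omega_0$, with variance $\lesssim(n+p)\sigma^2$ in each unit direction.

Let $H_{\alpha\alpha'}$ be $\widehat\Omega_\alpha-\widehat\Omega_{\alpha'}$ scaled to unit Frobenius norm, or zero if the two agree. Choose $\hat\alpha$ to minimize

$$\Phi(\alpha)=\max_{\alpha'}|\langle H_{\alpha\alpha'},\,\widehat\Omega_\alpha-\widetilde\Omega_{\alpha\alpha'}\rangle|.$$

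Then $\|\widehat\Omega_{\hat\alpha}-\widehat\Omega_{\alpha^*}\|_F\le\Phi(\hat\alpha)+\Phi(\alpha^*)\le2\Phi(\alpha^*)$. Conditionally on folds 1–3, Lemma 1 and (11) give

$$\Phi(\alpha^*)^2\lesssim\|\widehat\Omega_{\alpha^*}-\Omega_0\|_F^2+L^2\sigma^2(n+p)\{\min(n,q)+m\}.$$

We have $(n+p)\min(n,q)\le n(p+q)$, $nm\le nq$ and $pm\le2p+p^{3/7}q^{8/7}$. The last term is therefore $\lesssim L^2\sigma^2\Psi$, and $\|\widehat\Omega_{\hat\alpha}-\Omega_0\|_F^2\lesssim L^4\sigma^2\Psi$. $\square$

### Proof of Theorem 3

We first bound $\widehat\Omega^E-\Omega_0$ uniformly over graphs $E\supseteq E_0$ with at most $2q$ edges. There are at most $e^{C\ell}$ such graphs, and their designs are valid. Note that $|U|^2\le4q$. We apply Lemma 1 to three blocks of entries.

The entries with $j\notin U$ number at most $p+2q$. By Lemma 3, their variance per subject in any unit direction is $\lesssim1/n$. Their squared error is $\lesssim(p+\ell)/(nK)$.

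The entries with $j\in U\setminus V$ number $O(q)$ and have directional variance $\lesssim(n+q/h)/n^2$. Their squared error is $\lesssim\ell(n+q/h)/(n^2K)$.

On $V\times V$, write $T=T^*+(T-T^*)$. By Lemma 4, the second part contributes $\lesssim\ell/(nK)$. The first part depends on $E$ only through $(U,V)$, which takes at most $(2p+1)^{64q/n}$ values. Its dimension is at most $\min(h^2,4q)$ and its directional variance is $\lesssim(n+p)/n^2$. It therefore contributes at most a constant times

$$\frac{n+p}{n^2K}\Big\{\min(h^2,4q)+\frac qn\log p\Big\}\lesssim\frac{p+\ell}{nK}+\frac{ph^2}{n^2K}.$$

Here we used $q\log p\le n^2$ and $q\log p\le\ell+q\log q\lesssim n\ell$.

With our choice of $h$, all these graphs satisfy $\|\widehat\Omega^E-\Omega_0\|_F\le r$, where

$$r^2=C\Big\{\frac{p+\ell}{nK}+\frac{p^{1/3}(q\ell)^{2/3}}{n^2K}\Big\}.$$

The criterion in (2) is then at most $2r$ at $E_0$, and hence at $\widehat E$. Taking $E'=E_0$ gives $\|\widehat\Omega^{\widehat E}-\Omega_0\|_F\le3r$.

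If $q\le n^{3/2}$, then $p^{1/3}(q\ell)^{2/3}\le n(p+\ell)$, and Theorem 1 supplies the matching lower bound. $\square$

### Proof of Proposition 1

Use $\widehat\Omega^{E_0}$ from Section 2.4, but with $V=\emptyset$. The design is valid, $|U|\le n$ and $\sum_b|J_b|\le q$. By Lemma 3, the estimator is unbiased, and the variances of its entries sum to at most

$$\frac{C}{n^2K}\Big\{n(p+q)+|U|\sum_b|J_b|\Big\}\lesssim\frac{p+q}{nK}.\qquad\square$$
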